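# The Exact Error of Cross Validation from the Approximation Rate, and the Optimal Training-Test Split

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kearns bounded the error of hold-out cross validation in terms of the approximation rate. By treating the bound as if it were the error, he predicted how the test fraction γ should be chosen. We compute the error itself. For step functions on the line under random label noise, we determine it to first order from the approximation rate alone, for an arbitrary target and an arbitrary atomless input distribution. It equals the *approximation term* of an explicit index of resolvability; the estimation term only determines where that term is evaluated. The full index is the minimax error over all learning algorithms, with its exact constant, and cross validation attains it without knowing the approximation rate or the noise rate. For Kearns's three examples we obtain the following.

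- In the intervals problem with $s$ switches, the optimal γ is asymptotic to a constant times $s^{-1/2}$ in the range we analyze. The bound suggests $(\log m/s)^{1/3}$.
- Under power law decay with exponent α, a fixed γ multiplies the error by $(1-\gamma)^{-\alpha/(1+\alpha)}$, so a single split is nearly optimal for every power law.
- In the perceptron problem, every fixed γ can give error $1/2$ where a smaller one gives error tending to $0$.

## 1 INTRODUCTION

Kearns [12] asked how a sample of size $m$ should be divided between training and testing. He combined the index of resolvability of Barron and Cover [3] with uniform convergence to bound the error of cross validation. From the shape of the bound he predicted four properties:

- (A) For simple targets, the error is insensitive to γ.
- (B) The sensitivity grows with the complexity of the target.
- (C) One fixed γ is nevertheless nearly optimal across a wide range of complexities.
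- (D) The optimal γ decreases as the target becomes more complex.

His experiments on the intervals problem supported (A), (B) and (C). He left open whether (D) holds, and whether natural problems can strongly violate any of the four.

An upper bound cannot answer these questions. Neither can a result that is tight only up to constants, because changing γ typically changes the error by a constant factor. This paper therefore determines the error with its leading constant.

Our main results concern the intervals structure. Let $\epsilon_g(d)$ be the best error achievable with $d$ switches, let η be the noise rate, and let $n=(1-\gamma)m$. The relevant index is

$$\min_d\left\{\epsilon_g(d)+\frac{d\,\log(en/d)}{2\kappa n}\right\},\qquad \kappa=(1-2\eta)\log\frac{1-\eta}{\eta}. \tag{1}$$

Theorem 1 says, in essence, that the error of cross validation is $\epsilon_g(d^*)$, where $d^*$ attains this minimum. Theorem 2 says that the value of the minimum is the minimax error under any given upper bound on the approximation rate. Theorem 3 computes a second-order term and from it the optimal split. Theorem 4 treats the perceptron problem.

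The intervals problem was studied by Kearns, Mansour, Ng and Ron [13]. Under bounded noise, fast rates and oracle inequalities for the hold-out are known from Massart and Nédélec [15] and Blanchard and Massart [4]. These give upper bounds of the order of (1), but not its constant or the error on an individual target. Recent lower bounds for cross validation [16] concern estimation of the risk rather than the error of the selected model.

The closest relative of Theorem 2 is the sharp adaptive minimax theorem of Abramovich, Benjamini, Donoho and Johnstone [1] for sparse Gaussian means, and our least favorable prior follows Donoho and Johnstone [6]. We know of no earlier theorem of this kind for cross validation in classification. The threshold at which a short interval becomes detectable is familiar from segmental scores [11] and scan statistics [5]. Here it must be established for arbitrary measurable targets, with no separation between their features. Square-root rules for the split have been derived for other models and criteria [2, 7, 10].

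## 2 THE FORMALISM

Inputs are drawn from an atomless distribution on the line and labeled by a measurable boolean target $f$. Each label is then flipped independently with probability $\eta\in(0,1/2)$. The rate η is fixed and unknown to the learner. Put

$$\theta=1-2\eta,\qquad \beta=\log\frac{1-\eta}{\eta},\qquad \kappa=\theta\beta .$$

For a right-continuous boolean step function $h$, let $\|h\|$ be its number of switches and let $\epsilon(h)=\Pr[h(x)\ne f(x)]$. The structure is $H_d=\{h:\|h\|\le d\}$. (Kearns counts steps, of which there are $d+1$.)

We train on $n=(1-\gamma)m$ examples and test on $t=\gamma m$. For $0\le d<n$, let $h_d$ minimize the training error over $H_d$. We take $h_d$ to switch only at training inputs, so it is constant from each training input up to the next. We say that the input *owns* this gap. Cross validation selects an $h_d$ of least test error, and $\epsilon_{cv}$ denotes its generalization error. Until Section 6, ties are broken arbitrarily.

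Applying the distribution function, we may assume that inputs are uniform on $[0,1)$. We write $|A|$ for the length of a set $A$.

Our statements concern sequences of problems with $m\to\infty$, in which $f$ and γ may vary. "With high probability" means with probability tending to 1. Constants may depend on η and on any fixed parameter δ. Logarithms are natural.

The testing phase is controlled by the following standard fact (compare [4]).

**Lemma 1** *With probability at least $1-m^{-5}$,*
$$\sqrt{\epsilon_{cv}}\le\min_d\sqrt{\epsilon(h_d)}+C\sqrt{(\log m)/t}.$$

**Proof:** The test error of $h$ minus that of $f$ is an average of $t$ independent variables in $[-1,1]$, each with mean $\theta\epsilon(h)$ and second moment $\epsilon(h)$. Apply Bernstein's inequality to each of the at most $m$ candidates, and compare the selected one with the best. ∎

We also use a *Poisson comparison*. Restrict a sample of size $n$ to a set of length $p\le2/3$. At a configuration of $k$ points, its density with respect to a Poisson sample of rate $n$ is
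$$\Pr[\mathrm{Poi}(n-np)=n-k]\,/\,\Pr[\mathrm{Poi}(n)=n]=O(1).$$
Hence upper bounds on probabilities and on nonnegative expectations that involve only such a set may be proved for the Poisson sample. As $p\to0$, the total variation distance between the two laws also tends to 0.

## 3 THE APPROXIMATION RATE

The approximation rate is $\epsilon_g(d)=\min_{h\in H_d}\epsilon(h)$. We study it by charging a *price* $\lambda>0$ per switch. Define

$$\Phi(\lambda)=\min_d\{\epsilon_g(d)+\lambda d\},$$

and let $a(\lambda)$ be the value of $\epsilon_g(d)$ at the largest minimizing $d$. Both functions are nondecreasing. Moreover $a\le\Phi$, and $\Phi(c\lambda)\le c\,\Phi(\lambda)$ for $c\ge1$.

If $\epsilon_g(0)>0$, define the *critical price* $\lambda_n$ and the *index* $r_n$ by

$$r_n=\Phi(\lambda_n)=e^{-2\kappa n\lambda_n}. \tag{2}$$

These definitions make sense for any nonincreasing function with values in $[0,1/2]$ in place of $\epsilon_g$.

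**Lemma 2** *We have $r_m\le r_n\le r_m/(1-\gamma)$. If $r_n\to0$, then $r_n$ is asymptotic to the minimum (1), taken over $0\le d\le n$.*

**Proof:** Note that $r_n=\min_\lambda\max\{\Phi(\lambda),e^{-2\kappa n\lambda}\}$. This gives $r_m\le r_n$, and the choice $\lambda=\lambda_m/(1-\gamma)$ gives the other inequality.

Let $L=\log(1/r_n)$. For $d\le r_n/\lambda_n=2\kappa nr_n/L$, we eventually have $\log(en/d)\ge L$, so the penalty in (1) is at least $\lambda_nd$. For larger $d$ it is at least $r_n$. Thus (1) is at least $r_n$.

Conversely, a minimizer $d$ in $\Phi(\lambda_n)$ satisfies $x:=d/(nr_n)\le2\kappa/L$. Therefore
$$d\log(en/d)=dL+nr_n\,x\log(e/x)=dL+o(nr_n).\qquad\blacksquare$$

## 4 THE ESTIMATION RATE

We now determine how much training error a switch can save by fitting noise. Throughout this section, λ is a price for which

$$r:=e^{-2\kappa n\lambda}\to0,\qquad nr/\log m\to\infty,$$

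and $g$ is a nonrandom step function with $\epsilon(g)+\lambda\|g\|\le2r$. Put $L=\log(1/r)=2\kappa n\lambda$ and $\xi=L^{-1/8}$. Then $\xi\to0$ and $\lambda=o(r)$.

Cut $[0,1]$ into closed cells of length λ, the last possibly shorter. *Mark* a cell if it contains $0$, $1/2$, $1$ or a switch of $g$, or if $g$ errs on more than $\xi\lambda$ of its length. There are $O(r/(\xi\lambda))$ marked cells. Let $U$ be their union.

An interval is *clear* if its closure misses $U$. On a clear interval $I$, the function $g$ is constant and

$$|I\cap\{g\ne f\}|\le\xi(|I|+2\lambda). \tag{3}$$

For a set $A$, let $N(A)$ be the number of training inputs in $A$. Define the *gain*

$$G(A)=\frac{\#\{\text{examples in }A\text{ misclassified by }g\}-\#\{\text{other examples in }A\}}{\theta n},$$

and put $Z(A)=G(A)-\mathbb E\,G(A)$. Minimizing the training error of $h$ is the same as maximizing $G(\{h\ne g\})$, and

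$$G(\{h\ne g\})=\epsilon(g)-\epsilon(h)+Z(\{h\ne g\}). \tag{4}$$

The clear components of $\{h\ne g\}$ are called the *spurious intervals* of $h$. Let $h^\circ$ be obtained from $h$ by flipping all of them back. Each spurious interval accounts for exactly two switches of $h$.

The first lemma shows that, apart from its spurious intervals, a hypothesis hardly overfits.

**Lemma 3** *With high probability, simultaneously for all step functions $h$,*
$$|Z(\{h^\circ\ne g\})|\le o(r)+\xi\,\epsilon(h^\circ)+\min\{\xi^2\lambda\|h^\circ\|,\ r/\xi^2\}.$$

**Proof:** We apply the Poisson comparison to each cell and each endpoint below. For a Poisson sample, $Z([x,x+u))$ has independent centered increments in $u$ and variance $u/(\theta^2n)$.

*Inside $U$.* Call a marked cell $B$ *calm* if $|Z(I)|\le\xi^2\lambda$ for every interval $I\subseteq B$. The number of intervals in $B\cap\{h^\circ\ne g\}$ is at most one plus the number of switches of $h^\circ$ and $g$ in $B$. So the calm cells contribute at most $O(\xi r)+\xi^2\lambda\|h^\circ\|$ in total.

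By Kolmogorov's inequality, a cell fails to be calm with probability $O(1/(\xi^4L))=O(\xi^4)$. Any cell contributes at most $N(B)/(\theta n)+\lambda$, which has second moment $O(\lambda^2)$. By Cauchy–Schwarz, the sum of these bounds over the marked cells that are not calm has mean $O(\xi r)$. Their sum over all marked cells has mean $O(r/\xi)$. Markov's inequality now gives both alternatives in the minimum.

*Outside $U$.* The rest of $\{h^\circ\ne g\}$ consists of intervals of length at most $1/2$, each attached to its own boundary point $x$ of $U$. Their total length is at most $\epsilon(h^\circ)+2r$. Consider an interval to the right of $x$; the other case is symmetric. Let
$$V_x=\sup_{u\le1/2}\big(|Z([x,x+u))|-\xi u\big).$$
For $z=\theta^2\xi n$, we have $\log\mathbb E\,e^{\pm zZ(I)}\le z^2|I|/(\theta^2n)=z\xi|I|$. The maximal inequality for supermartingales gives $\Pr[V_x>v]\le2e^{-zv}$. Hence $\mathbb E\,V_x=O(\xi^7\lambda)$, and $\sum_xV_x=o(r)$ with high probability. ∎

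The next two lemmas show that noise rarely pays more than λ per switch, and very often pays almost that much.

**Lemma 4** *Fix $\delta>0$. With high probability, each of the following families has a union of length $o(r)$:*

*(i) the clear intervals with $G(I)\ge2(1+\delta)\lambda$;*

*(ii) the intervals with $|I|\le8\xi\lambda$ and $G(I)\ge\lambda$.*

**Proof:** Use a grid of spacing $\xi\lambda$, and apply the Poisson comparison to each event below.

(i) Let $I''$ consist of the first and last grid cells that $I$ meets, and let $I'$ consist of the cells between them. Then $\theta nG(I)\le Y:=\theta nG(I')+N(I'')$.

Put $b=\beta(1+\delta/2)/(1+\delta)$. Since $0<b<\beta$, we have $\eta e^b+(1-\eta)e^{-b}-1=-c$ for some $c>0$. By (3),
$$\log\mathbb E\,e^{bY}\le-cn|I'|+O(\xi n(|I'|+\lambda))\le-cn|I'|/2+O(\xi L).$$
The condition on $G(I)$ forces $bY\ge(1+\delta/2)L$. This has probability at most $r^{1+\delta/2-o(1)}e^{-cn|I'|/2}$.

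Multiply by $|I'\cup I''|$ and sum over the first and last cells. Since $n\xi\lambda\to\infty$, the expected length of the union is at most $r^{1+\delta/2-o(1)}$.

(ii) Such an interval lies in a window of 10 grid cells that contains at least $\theta n\lambda$ inputs. A given window does so with probability at most $(10e\xi/\theta)^{\theta n\lambda}=o(r^2)$.

Markov's inequality finishes both parts. ∎

**Lemma 5** *Fix $0<\delta<1/4$. There is $c>0$ such that, with high probability, at least $r^{1-\delta/3}/\lambda$ disjoint clear intervals $I$ have both of the following properties:*

*(i) $G(I)\ge2(1-\delta)\lambda$;*

*(ii) any set of at least $\theta n\lambda$ training inputs in $I$ owns length at least $c\lambda$ inside $I$.*

We call these intervals *decoys*.

**Proof:** Only $o(1/\lambda)$ cells are marked, so $[0,1/2]$ contains $\Omega(1/\lambda)$ disjoint clear intervals of length $w=(2-\delta)\lambda$. For a Poisson sample, they are independent.

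Fix one such interval, and let $Q$ be the law under which its noise rate is $1-\eta$. Under $Q$, in probability, $G(I)=(1+o(1))w$ by (3). Likewise, the log likelihood ratio of $Q$ to the true law is
$$(1+o(1))\kappa nw=(1-\delta/2+o(1))L.$$

The expected number of inputs in $I$ that own less than $c'/n$ inside $I$ is at most $c'(nw+1)$. For a small constant $c'$, there are fewer than $\theta n\lambda/2$ of them with probability at least $3/4$. This gives (ii) with $c=c'\theta/2$.

Changing measure back, each interval has both properties with probability at least $r^{1-\delta/2+o(1)}$. The expected number of decoys tends to infinity, and Chebyshev's inequality applies. ∎

## 5 THE EXACT ERROR

**Theorem 1** *Let $f$ be any target. Let λ satisfy $\Phi(\lambda)\le r:=e^{-2\kappa n\lambda}$; for example, take $\lambda=\lambda_n$ and $r=r_n$. Suppose that $r\to0$ and $\min(n,t)\,r/\log m\to\infty$. Then for every fixed $0<\delta<1/2$, with high probability,*

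$$a((1-\delta)\lambda)-\delta r\ \le\ \epsilon_{cv}\ \le\ a((1+\delta)\lambda)+\delta r. \tag{5}$$

*The lower bound holds for all the $h_d$ simultaneously, and needs no condition on $t$.*

**Proof:** We prove (5) with $2\delta$ in place of δ, where $\delta<1/4$.

*Upper bound.* Let $\mu=(1+\delta)\lambda$, and let $g$ minimize $\epsilon(g)+\mu\|g\|$. Section 4 applies, since $\Phi(\mu)\le2r$.

Some candidate $h=h_d$ maximizes $G(\{h\ne g\})-\mu\|h\|$ over all step functions. Each of its spurious intervals has gain at least $2\mu$, since otherwise flipping it back would improve this objective. By Lemma 4(i),
$$\epsilon(h)\le\epsilon(h^\circ)+o(r).$$

Now compare $h$ with the function obtained by flipping $g$ on the spurious intervals of $h$. The spurious intervals cancel, leaving
$$G(\{h^\circ\ne g\})-\mu\|h^\circ\|\ge-\mu\|g\|.$$
By (4) and Lemma 3,
$$\epsilon(h^\circ)+\mu\|h^\circ\|\le\Phi(\mu)+o(r). \tag{6}$$

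Let $\mu'=(1+2\delta)\lambda$, and let $g'$ attain $\Phi(\mu')$ with $\epsilon(g')=a(\mu')$. Then
$$\epsilon(h^\circ)+\mu\|h^\circ\|\le\epsilon(g')+\mu\|g'\|+o(r),\qquad \epsilon(h^\circ)+\mu'\|h^\circ\|\ge\epsilon(g')+\mu'\|g'\|.$$
Multiply the first inequality by $\mu'$, multiply the second by μ, and subtract. This gives $\epsilon(h^\circ)\le a(\mu')+o(r)$. Since $a(\mu')\le2r$, Lemma 1 gives $\epsilon_{cv}\le a(\mu')+o(r)$.

*Lower bound.* Now let $\mu=(1-2\delta)\lambda$ and $\mu'=(1-\delta)\lambda$. Let $g$ attain $\Phi(\mu)$ with $\epsilon(g)=a(\mu)\le r$. Section 4 applies to this $g$ as well. Consider any $h=h_d$. We may assume $\epsilon(h)\le r$, since otherwise there is nothing to prove.

*Step 1: most decoys are unused.* Suppose that $h$ differs from $g$ somewhere on a decoy $I$. Setting $h=1-g$ on all of $I$ then adds no switches. By the optimality of $h$,
$$G(I\cap\{h\ne g\})\ge G(I)\ge\lambda.$$
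So $h\ne g$ at $\theta n\lambda$ or more inputs in $I$, and hence on length at least $c\lambda$.

Since $|\{h\ne g\}|\le2r$, this happens for only $O(r/\lambda)$ decoys. At least $r^{1-\delta/4}/\lambda$ decoys are therefore *unused*, meaning that $h=g$ on them. Flipping an unused decoy gains at least $2\mu'$ and adds at most two switches.

*Step 2: spurious intervals do not help.* Every spurious interval of $h$ has gain at least $2\mu'\ge\lambda$, since otherwise it could be exchanged for an unused decoy. By Lemma 4(ii), those of length at most $8\xi\lambda$ have total length $o(r)$. By (3), $g$ is correct on at least half of each longer one. Hence
$$\epsilon(h)\ge\epsilon(h^\circ)-o(r).$$
In particular, $\epsilon(h^\circ)\le2r$.

*Step 3: $h^\circ$ has hardly more switches than $g$.* Let $k=\max\{0,\lfloor(\|h^\circ\|-\|g\|)/2\rfloor\}$. The optimality of $g$ gives
$$\epsilon(g)-\epsilon(h^\circ)\le\mu(2k+1). \tag{7}$$

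Suppose $k\ge1$. Flip $g$ on the spurious intervals of $h$ and on $j\le k$ unused decoys. The result lies in $H_d$, so the optimality of $h$ gives
$$G(\{h^\circ\ne g\})\ge2\mu'j.$$
By (4) and Lemma 3, the left side is $O(r/\xi^2)=o(r^{1-\delta/4})$. So $j$ cannot be as large as the number of unused decoys, and we may take $j=k$. Now (4), (7) and Lemma 3 give
$$2\mu'k\le\mu(2k+1)+2\xi^2\lambda k+o(r).$$
Since $\mu'-\mu=\delta\lambda$, it follows that $\lambda k=o(r)$.

Finally, (7) and Step 2 give $\epsilon(h)\ge a(\mu)-o(r)$. ∎

The proof explains why no estimation term appears in (5). A feature of the target that is worth more than $\lambda_n$ per switch is found, and is located at negligible cost. A feature worth less is passed over in favor of a decoy.

Next we show that no learning algorithm can offer a better guarantee. Let $\bar\epsilon$ be any nonincreasing function with values in $[0,1/2]$, and let $\bar r_n$ be its index (2). Let $\mathcal F$ be the class of targets with $\epsilon_g(d)\le\bar\epsilon(d)$ for all $d$.

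**Theorem 2** *Suppose that $\bar r_m\to0$ and $m\bar r_m/\log m\to\infty$, and fix $\delta>0$.*

*(i) If $\gamma\le1/2$ and $\gamma m\bar r_m/\log m\to\infty$, then with high probability, uniformly over $\mathcal F$,*
$$\epsilon_{cv}\le(1+\delta)\,\bar r_n\le(1+\delta)\,\bar r_m/(1-\gamma).$$

*(ii) Every learning algorithm using $m$ examples has, for some target in $\mathcal F$, error at least $(1-\delta)\bar r_m$ with high probability. This holds even if the algorithm knows $\bar\epsilon$, η and the input distribution, and may output any function.*

**Proof:** In both parts we take δ small and rescale it at the end.

(i) Apply Theorem 1 with λ equal to the critical price of $\bar\epsilon$. Every $f\in\mathcal F$ has $\Phi(\lambda)\le\bar r_n$, and so $a((1+\delta)\lambda)\le(1+\delta)\bar r_n$. The second inequality is Lemma 2.

(ii) Let λ and $r$ be the critical price and index of $\bar\epsilon$ at sample size $m$. Put $L=\log(1/r)$ and $\mu=(1-\delta)\lambda$. Form $\lfloor1/(2\mu)\rfloor$ slots of length $2\mu$. Independently for each slot, set $f=1$ on it with probability $p=(1-2\delta)r$. Set $f=0$ elsewhere.

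Since $\mu=o(r)$, with high probability the total positive length is at most $(1-\delta)r-\mu$. In that case, fitting $\lfloor d/2\rfloor$ positive slots gives
$$\epsilon_g(d)\le\max\{0,(1-\delta)r-\mu d\}\le\bar\epsilon(d),$$
where we used $\bar\epsilon(d)\ge r-\lambda d$. Thus $f\in\mathcal F$ with high probability.

Give the learner a Poisson sample of rate $(1+\delta/2)m$, which contains at least $m$ examples with high probability. The slots are then independent. Let $\pi_i$ be the posterior probability that slot $i$ is positive.

In a positive slot, the log likelihood ratio is $(1+\delta/2)(1-\delta)L+o(L)$ in probability. The prior log odds are $-L+O(1)$. So a positive slot has $\pi_i<1/2$ with probability tending to 1, and
$$\mathbb E\min(\pi_i,1-\pi_i)\ge(1-o(1))p.$$
By Chebyshev's inequality, $\sum_i2\mu\min(\pi_i,1-\pi_i)\ge(1-o(1))p$ with high probability.

Given the data and the learner's output, the errors on the slots are independent variables in $[0,2\mu]$. Their means are at least $2\mu\min(\pi_i,1-\pi_i)$, and their sum has variance at most $2\mu$ times its mean. The total error is therefore at least $(1-3\delta)r$ with high probability. Averaging over the prior produces the required target. ∎

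For example, cross validation with $\gamma=1/\log m$ is asymptotically minimax, including the constant, simultaneously for all $\bar\epsilon$ with $(\log m)^2/m\ll\bar r_m\ll1$. A fixed γ loses at most the factor $1/(1-\gamma)$.

## 6 A CASE STUDY: THE INTERVALS PROBLEM

Let the target have $s$ switches, at the points $i/(s+1)$. The optimal split is determined by a second-order term, so we must now specify how ties are broken. Each training example receives an independent standard normal weight. Among the minimizers of the training error, we take the one whose misclassified examples have the least total weight. Ties in test error go to the smallest $d$.

Let $c_\eta\in(0,\infty)$ be the mean error in locating a single switch. Precisely, take a Poisson sample of rate 1 on $\mathbb R$ with target $1\{x\ge0\}$, and let $c_\eta$ be the expected distance from 0 to the best threshold. That threshold is the maximizer of a two-sided random walk with negative drift, as in [9].

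**Theorem 3** *Let $1\le s\le m^{1/4}$ and $m^{-1/4}\le\gamma\le1/2$. Then*

$$\mathbb E\,\epsilon_{cv}=\frac{c_\eta s}{(1-\gamma)m}+\frac{b}{\gamma m}+O\!\left(\frac1m\right), \tag{8}$$

*where $0\le b\le O(1)$, and $b\to\eta/\theta^2$ whenever $\gamma\log m\to0$. If also $s/(\log m)^2\to\infty$, then the best γ in this range satisfies*

$$\gamma_{opt}\sim\frac1{1-2\eta}\sqrt{\frac{\eta}{c_\eta\,s}}. \tag{9}$$

**Proof:** Sort the training inputs. A *run* is a set of consecutive inputs. Its *score* is its number of flipped labels minus its number of unflipped labels. A hypothesis is described by the maximal runs on which it differs from $f$, and training maximizes their total score. "Best" always refers to the score, with ties broken by the weights. Put $W=\lceil\log^2m\rceil$.

Except with probability $O(m^{-5})$, the following three statements hold, and we assume them.

- Each segment of the target contains between $n/(2s+2)$ and $2n/(s+1)$ inputs.
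- Every run of $k\ge C\log m$ inputs has score at most $-\theta k/2$ and owns length at most $2k/n$. In particular, every run has score at most $C\log m$.
- The conclusion of Lemma 1 holds.

*Step 1: for $d\ge s$, all runs of $h_d$ have fewer than $W$ inputs.* Call such runs short. A short run adds no switch to $f$ if it abuts a switch of $f$. It adds one if it contains the first or last input, and two otherwise. Call this number its *cost*.

Suppose that $h_d$ has $\ell\ge1$ runs that are not short. Deleting them raises the score by at least $\ell\theta W/2$ and adds at most $2\ell$ switches. Since $d\ge s$, we can return to $H_d$ by deleting at most $2\ell$ short runs of positive cost. This lowers the score by at most $2\ell C\log m$. The net improvement contradicts the optimality of $h_d$.

It follows that $h_s$ consists of the best run, possibly empty, abutting each switch of $f$. The side and size of that run are determined by the nearby noise and weights, which are independent of the inputs. For $k\le W$, the $k$th input on a given side of a switch lies at mean distance $k/(n+1)$, up to an exponentially small term. Hence
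$$\mathbb E\,\epsilon(h_s)=c_\eta s/n+o(1/m).$$
Also $\epsilon(h_s)=O(sW/n)$, so Lemma 1 gives
$$\epsilon_{cv}=O(m^{-3/4}\log^2m). \tag{10}$$

*Step 2: the next hypotheses are nested.* Call a run *hot* if its score is at least $K=\lceil0.7(\log m)/\beta\rceil$. The walk of partial scores from a given starting point ever reaches $K$ with probability $e^{-\beta K}=\Theta(m^{-0.7})$. Therefore, except with probability $m^{-0.4+o(1)}$:

- no hot run lies within $3W$ inputs of a switch of $f$ or an end of the sample;
- no two disjoint hot runs lie within $3W$ inputs of each other;
- the best runs at the two ends of the sample have total score below $K$;
- there are more than $J=\lceil m^{0.27}\rceil$ disjoint hot runs.

The first three statements are union bounds. For the last, each of $\lfloor n/W\rfloor$ disjoint windows independently contains a hot run with probability at least $e^{-\beta K}/2$. By (10), the exceptional event changes our expectations by $o(1/m)$.

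Overlap is now an equivalence relation on hot runs, and different classes are far apart. Take the best run in each class, and list these runs in decreasing order as $I_1,I_2,\dots$.

A hypothesis with short runs uses at most one run of cost 0 at each switch, and at most one hot run from each class. Its other runs of cost 2 each score below $K$, as do its two end runs together. Hence, for $j\le J$, the hypothesis $h_{s+2j}$ is $h_s$ flipped on $I_1,\dots,I_j$.

The hypothesis $h_{s+2j+1}$ also uses the best end run, possibly empty. That run does not depend on $j$, and it has expected length $O(1/m)$. Writing $u_j$ for the length owned by $I_1,\dots,I_j$, we have
$$\epsilon(h_{s+2j})=\epsilon(h_s)+u_j.$$

*Step 3: no other hypothesis is selected.* If $d<s$, then $h_d$ is constant on one of the $s$ windows of length $1/(s+1)$ centered at the switches of $f$. So $\epsilon(h_d)\ge1/(2s+2)$.

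If $d\ge s+2J$, then $h_d$ has score at least $JK$, so it differs from $f$ at $J$ or more inputs. Given the number of inputs in each segment, the ranks of these inputs depend only on the noise and weights. The gaps within each segment are uniform spacings, independent of both. After discarding the $s$ gaps that straddle a switch, a Chernoff bound gives $\epsilon(h_d)\ge cJ/n$ for all such $d$, except with probability $O(m^{-5})$.

Both lower bounds exceed (10), so these hypotheses are not selected. The second bound also shows that $tu_J\to\infty$.

*Step 4: the testing phase.* Lay the regions owned by $I_1,\dots,I_J$ end to end, and multiply lengths by $t$. By the Poisson comparison, we may treat the test examples there as a Poisson process of rate 1. Let $S$ be the walk that moves by $+1$ at a correctly labeled test example and by $-1$ at a flipped one.

Cross validation selects the first $j$ that minimizes $S(tu_j)$; call it $j^*$. This proves (8) with $b=\mathbb E[tu_{j^*}]$, where the variable is set to 0 on the exceptional training events. The variable $tu_{j^*}$ is at most the last time at which $S\le0$, and that time has an exponential tail. So $b=O(1)$.

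Each hot run owns length $O((\log m)/n)$, so the points $tu_j$ have spacing $O(\gamma\log m)$. If this tends to 0, then by dominated convergence $b$ tends to the mean time at which $S$ first attains its minimum.

The walk ever falls one level with probability $\eta/(1-\eta)$, so it falls $\eta/\theta$ levels on average. Conditioned on falling a level, it has drift $-\theta$ until it does so, and takes mean time $1/\theta$. The limit is therefore $\eta/\theta^2$.

*Step 5: optimization.* At the value of γ in (9), equation (8) gives $m\,\mathbb E\,\epsilon_{cv}=c_\eta s+O(\sqrt s)$. Any γ that does as well must be $O(s^{-1/2})=o(1/\log m)$. For such γ,
$$m\,\mathbb E\,\epsilon_{cv}-c_\eta s=(1+o(1))\left(c_\eta s\gamma+\frac{\eta}{\theta^2\gamma}\right),$$
and (9) follows. ∎

In this range, (A) and (B) hold: a fixed γ costs about $c_\eta s\gamma/((1-\gamma)m)$, which is proportional to $s/m$. Property (C) holds with the factor $1/(1-\gamma)$. Property (D) holds as well, but with exponent $1/2$ in place of $1/3$, and with no logarithm. The logarithm disappears because the competing hypotheses are nested, so their test errors form a single random walk.

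**Unequal widths can violate (C).** Fix $\gamma\in(0,1)$. Let $f$ be the indicator of $k=\lfloor\sqrt m\rfloor$ intervals centered at the points $i/(k+1)$, each of length
$$w=(1+\gamma/2)\frac{\log m}{2\kappa m}.$$
A hypothesis with fewer than two switches near one of these intervals errs there on length at least $w$. Hence $\epsilon_g(d)=w\max\{0,k-\lfloor d/2\rfloor\}$. It follows that $a(\lambda)=kw$ for $\lambda>w/2$, and $a(\lambda)=0$ for $\lambda<w/2$.

For any fixed split, $r_n=\Theta(kw)$ and $\lambda_n\sim(\log m)/(4\kappa n)$. The test fraction γ puts $\lambda_n$ above $w/2$ by a constant factor, while $\gamma/4$ puts it below. By Theorem 1, the first choice has error $(1+o(1))kw$ and the second has error $o(kw)$. So every fixed γ loses an unbounded factor on some targets.

## 7 POWER LAW DECAY AND THE PERCEPTRON PROBLEM

**Corollary** *In the intervals structure, let $f$ be a fixed target with $\epsilon_g(d)\sim(c/d)^\alpha$, where $c,\alpha>0$. Let $\gamma\ge1/\log m$ be bounded away from 1. Then, in probability,*

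$$\epsilon_{cv}\sim\left(\frac{c\,\log m}{2\kappa(1+\alpha)(1-\gamma)m}\right)^{\alpha/(1+\alpha)}.$$

**Proof:** As $\lambda\to0$, minimizing $(c/d)^\alpha+\lambda d$ gives
$$a(\lambda)\sim(c\lambda/\alpha)^{\alpha/(1+\alpha)},\qquad\Phi(\lambda)\sim(1+\alpha)a(\lambda).$$
By (2), $\lambda_n\sim\alpha(\log n)/(2\kappa(1+\alpha)n)$. Apply Theorem 1 and let $\delta\to0$. ∎

By the lower bound in Theorem 1, no split improves asymptotically on the value of this formula at $\gamma=0$. Kearns's choice $\gamma=0.1$ is therefore asymptotically within a factor $10/9$ of the best split, for every $c$, α and η. The index $r_n$ overstates the error on these targets by exactly the factor $1+\alpha$.

We turn to the perceptron problem. Inputs are standard Gaussian in $\mathbb R^N$, and $H_d$ consists of the perceptrons with at most $d$ nonzero weights. The target has $s$ weights equal to 1, on a uniformly random support $\Sigma$. Cross validation chooses among arbitrary training error minimizers $h_1,\dots,h_n$. Let $H(\cdot)$ denote entropy, and put

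$$C_\eta=\log2-H(\eta),\qquad n^*=\frac{s\log N}{C_\eta}.$$

Abrupt learning curves are well known [8]. All-or-nothing transitions for Bayes-optimal sparse estimation appear in [14, 17]. The proof below adapts the information density argument of [18] and the "all implies nothing" argument of [17] to training error minimization followed by cross validation.

**Theorem 4** *Fix $\gamma,\delta\in(0,1)$. Suppose that $m=\Theta(n^*)$ and $\log N/\log m\to\infty$. Then*

$$\mathbb E\,\epsilon_{cv}\to\begin{cases}0&\text{if }(1-\gamma)m\ge(1+\delta)n^*,\\ 1/2&\text{if }(1-\gamma)m\le(1-\delta)n^*.\end{cases}$$

**Proof:** Note that $s\log n=o(n)$.

*Above the threshold.* Fix Σ and number its coordinates $1,\dots,s$. By independence of the coordinates,
$$I(y;x_{j+1}\mid x_1,\dots,x_j)=I(x_{j+1};y,x_1,\dots,x_j).$$
By symmetry, these increments of mutual information are nondecreasing in $j$, and they sum to $C_\eta$. So every $T\subseteq\Sigma$ of size $s-k$ satisfies
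$$H(y\mid x_T)\ge H(\eta)+kC_\eta/s.$$

Condition on the training coordinates in $T$ and outside Σ. The members of $H_s$ whose supports meet Σ exactly in $T$ produce at most $N^k(n+1)^s$ label vectors, by Sauer's lemma.

Fix a small $\zeta>0$. By Hoeffding's inequality, except with probability $e^{-\Omega(n)}$, the observed label vector has conditional probability at most $e^{-n(H(y\mid x_T)-\zeta)}$. Outside that exception, the probability that one of these hypotheses has training error at most $\eta+\zeta$ is at most
$$N^k(n+1)^s\,e^{n(H(\eta+\zeta)-H(y\mid x_T)+\zeta)}\le\exp\left(-\frac ks\cdot\frac{\delta C_\eta n}{1+\delta}+O(\zeta n)+o(n)\right).$$

Fix $\rho>0$, take ζ small, and sum over the at most $2^s$ sets $T$ with $k\ge\rho s$. The target itself has training error at most $\eta+\zeta$ with high probability. So, with high probability, the support of $h_s$ misses fewer than $\rho s$ elements of Σ.

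The members of $H_s$ with this property have growth function at most $N^{\rho s}e^{o(n)}$. Uniform convergence then gives $\epsilon(h_s)=O(\sqrt\rho)$. Since ρ is arbitrary, Lemma 1 gives $\epsilon_{cv}\to0$ in probability, and hence in mean.

*Below the threshold.* Let $e_j\le\log2$ be the entropy of label $j+1$, given its input and the first $j$ examples. The first $\nu$ examples carry $\sum_{j<\nu}(e_j-H(\eta))$ nats of information about Σ.

We have just shown that, for any $\delta'>0$, a sample of size $(1+\delta')n^*$ recovers all but $o(s)$ elements of Σ. By Fano's inequality, it carries at least $(1-o(1))s\log N=(1-o(1))n^*C_\eta$ nats. Letting $\delta'\to0$ gives
$$\sum_{j<n^*}(\log2-e_j)=o(n^*).$$

Append $q=\lfloor n^*\rfloor-n=\Omega(n^*)$ fresh examples to the training sample. Given their inputs and the training sample, their labels have entropy $q\log2-o(q)$. Conditioning also on the selected index $d$ removes at most $\log n=o(q)$.

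This conditioning determines the selected hypothesis, up to independent randomness. The entropy is therefore also at most $q\,H(\eta+\theta\,\mathbb E\,\epsilon_{cv})$. It follows that $\mathbb E\,\epsilon_{cv}\to1/2$. ∎

Given a fixed γ, take $m=(1+\gamma/2)n^*$. The test fraction γ then performs no better than a coin, while the test fraction $\gamma/4$ has error tending to 0. Kearns expected (C) to hold for the perceptron problem, and asked for a natural problem on which one of his properties fails strongly. When there are many irrelevant inputs, the perceptron problem is itself such an example.

The formulas of Theorems 1–3 are specific to the intervals structure, and they are asymptotic. We leave open the optimal split when $s$ is comparable to $m$, and its exact order under power law decay.
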